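\documentclass[12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{{\sc Theorem}}[section]
\newtheorem{lemma}[theorem]{{\sc Lemma}}
\newtheorem{prop}[theorem]{{\sc Proposition}}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{{\sc Remark}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\calL}{\mathcal{L}}
\providecommand{\abs}[1]{\lvert #1\rvert}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\Laplace}{Laplace}

\begin{document}
\title[Berry-Esseen bounds for geometric sums]{Short proofs of Berry-Esseen bounds for geometric sums of independent centered random variables with finite third moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give short proofs of D\"obler's two bounds on the Kolmogorov distance between a geometric sum of independent, centered random variables with finite third moments and a Laplace distribution. For i.i.d.\ summands with variance $\sigma^2>0$ and third absolute moment $\xi$ we obtain the bound $\frac34\xi\sigma^{-3}\sqrt p+2p$, where $p$ is the parameter of the geometric index. This improves on the original bound, and the proof replaces the Berry-Esseen theorem by Taylor's formula and the Cauchy-Schwarz inequality. For summands with different distributions, the bound itself involves the Berry-Esseen constant. There we keep the classical theorem and prove the remaining estimates in a few lines, with smaller constants.
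\end{abstract}

\maketitle

\section{Introduction}\label{intro}
A normalized \textit{geometric sum} is a random variable
\begin{equation}\label{defW}
W=\sqrt p\,\sum_{j=1}^N X_j\,,
\end{equation}
where $N,X_1,X_2,\dotsc$ are independent, $p\in(0,1)$ and $P(N=n)=p(1-p)^{n-1}$ for $n\geq1$. Such sums are common in risk theory, reliability and queueing \cite{Kal}. We always assume that $E[X_j]=0$, $\sigma_j^2:=E[X_j^2]>0$ and $\xi_j:=E\abs{X_j}^3<\infty$. The law of $W$ is to be compared with the distribution $\Laplace(0,b)$, whose density is $(2b)^{-1}e^{-\abs{x}/b}$. The error is measured by the \textit{Kolmogorov distance} $d_\K$, the uniform distance between distribution functions.

Put $\hat\sigma_n^2:=\frac1n\sum_{j=1}^n\sigma_j^2$ and $\hat\xi_n:=\frac1n\sum_{j=1}^n\xi_j$, and let $\Phi$ be the standard normal distribution function. By the classical Berry-Esseen theorem \cite[Section XVI.5]{Fel}, there is an absolute constant $C_\K$ such that
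\begin{equation}\label{BE}
\sup_{x\in\R}\,\Bigl|P\Bigl(\sum_{j=1}^nX_j\leq x\Bigr)-\Phi\Bigl(\frac{x}{\hat\sigma_n\sqrt n}\Bigr)\Bigr|\leq \frac{C_\K\,\hat\xi_n}{\sqrt n\,\hat\sigma_n^3}\,,\qquad n\geq1\,.
\end{equation}
For i.i.d.\ summands with $\sigma_j=\sigma$ and $\xi_j=\xi$, D\"obler \cite[Theorem 3.4]{Doe} proved that
\begin{equation}\label{D1}
d_\K\Bigl(\calL(W),\Laplace\bigl(0,\tfrac{\sigma}{\sqrt2}\bigr)\Bigr)\leq\frac{2C_\K\xi}{\sigma^3}\sqrt p+12p\,.
\end{equation}
For general summands with $\hat\sigma_n\to\hat\sigma\in(0,\infty)$ he obtained \cite[Theorem 3.5]{Doe}
\begin{equation}\label{D2}
d_\K\Bigl(\calL(W),\Laplace\bigl(0,\tfrac{\hat\sigma}{\sqrt2}\bigr)\Bigr)\leq12p+E[\delta_N]+C_\K E\Bigl[\frac{\hat\xi_N}{\sqrt N\,\hat\sigma_N^3}\Bigr]\,,
\end{equation}
where
\begin{equation}\label{delta}
\delta_n:=\min\Bigl(\Bigl|1-\frac{\hat\sigma^2}{\hat\sigma_n^2}\Bigr|,\Bigl|1-\frac{\hat\sigma_n^2}{\hat\sigma^2}\Bigr|\Bigr)\,.
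\end{equation}
(The factor $1/n$ is missing from the displayed definition of $\hat\sigma_n^2$ in \cite{Doe}, but it is used in the proof.) His argument combines \eqref{BE} with two applications of Stein's method: an exponential approximation theorem of Pek\"oz and R\"ollin \cite{PR}, applied to $pN$, and a comparison of two normal laws. For i.i.d.\ summands, Korolev and Shevtsova \cite{KS} treated geometric sums as mixed Poisson sums. Their constant is smaller than the one we obtain, but it rests on a refined Berry-Esseen inequality, proved by Fourier analysis and numerical optimization.

An approach that avoids the normal distribution is due to Pike and Ren \cite{PiRen}. In analogy with \cite{PR}, they introduced a second order Stein equation for the Laplace law and the \textit{centered equilibrium transformation}, and obtained bounds in the bounded Lipschitz metric. Gaunt \cite[Theorem 1.1]{Gau} carried this over to $d_\K$. His bound has order $\sqrt p$ if the quantile functions of the summands and of their transforms are a bounded distance apart, but order $p^{1/4}$ under a third moment condition alone. The asymmetric Laplace law is treated in \cite{DGS}. Slepov \cite{Sle} also refined this method and obtained Kolmogorov bounds. We have seen only the abstract of that paper and make no claim of priority over it.

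Our aim is to prove \eqref{D1} and \eqref{D2} with as few tools as possible. For \eqref{D1} we use the equation and the transformation of \cite{PiRen}, proving the little we need about them. The transform of a geometric sum is easily compared with the Laplace law, as in \cite[(2.25)]{Gau}. The difficulty is to return from the transform to the sum. We do this by introducing a second, independent copy of the transformed summand. Its tail probability then appears squared, and the Cauchy-Schwarz inequality bounds this square by a density. The resulting proof needs no normal approximation, characteristic functions, truncation or induction. For \eqref{D2} we retain D\"obler's plan of conditioning on $N$ and applying \eqref{BE}, and we replace each of the two uses of Stein's method by a convexity inequality.

Section \ref{setup} contains the two-copy argument, which does not involve the index $N$. Both bounds are then derived, in sharpened form, in Section \ref{apps}.

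\section{Abstract comparison results}\label{setup}
In this section $X$ is a centered random variable with $E[X^2]=1$ and $\xi:=E\abs X^3<\infty$. We write $x_\pm:=\max(\pm x,0)$ and $\xi_\pm:=E[X_\pm^3]$, so that $\xi=\xi_++\xi_-$. Since $X$ is centered,
\begin{equation}\label{defk}
k(y):=E\abs{X-y}-\abs y=\begin{cases}2E[(X-y)_+]\,,&y\geq0\,,\\ 2E[(y-X)_+]\,,&y\leq0\,.\end{cases}
\end{equation}
This function is the density of the centered equilibrium distribution of \cite{PiRen}.

\begin{lemma}\label{taylor}
The function $k$ is a probability density. Let $Y$ have this density. If $f\in C^1(\R)$, $f'$ is locally absolutely continuous and $f''$ is bounded or nonnegative, then
\begin{equation}\label{equil}
E[f(X)]-f(0)=\tfrac12E[f''(Y)]\,.
\end{equation}
Moreover, $E[Y_\pm]=\xi_\pm/3$ and
\begin{equation}\label{tail}
P(Y>y)^2\leq\tfrac12\,\xi_+\,k(y)\,,\qquad y\geq0\,.
\end{equation}
\end{lemma}

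\begin{proof}
Put $x=X$ in Taylor's formula
\[f(x)-f(0)-xf'(0)=\int_0^\infty f''(y)(x-y)_+\,dy+\int_{-\infty}^0f''(y)(y-x)_+\,dy\]
and take expectations. By Fubini's theorem, $E[f(X)]-f(0)=\frac12\int_\R f''(y)k(y)\,dy$. The choice $f(x)=x^2$ shows that $k$ integrates to one, so \eqref{equil} holds. The choice $f(x)=x_\pm^3$ gives $E[Y_\pm]=\xi_\pm/3$. For $y\geq0$, the choice $f(x)=(x-y)_+^2$ and the Cauchy-Schwarz inequality give
\[P(Y>y)^2=\bigl(E[(X-y)_+^2]\bigr)^2\leq E[(X-y)_+^3]\,E[(X-y)_+]\leq\tfrac12\,\xi_+\,k(y)\,.\qedhere\]
\end{proof}

If $V$ is independent of $Y$, then $V+Y$ has the density $x\mapsto E[k(x-V)]$. A bound on this density is all that is needed to remove $Y$.

\begin{prop}\label{remove}
Let $V$ be independent of $Y$ and suppose that $E[k(x-V)]\leq M$ for all $x\in\R$. Then, for all $z\in\R$,
\[P(V\leq z)-P(V+Y\leq z)\leq M\Bigl(\frac\xi3+\frac{\xi_+}2\Bigr)\,.\]
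\end{prop}

\begin{proof}
Let $Y'$ be a copy of $Y$, independent of $(V,Y)$. Then
\[P(V\leq z)\leq P(V+Y'\leq z)+P(V+Y\leq z<V+Y')+P\bigl(0\leq z-V<\min(Y,Y')\bigr)\,.\]
The first term equals $P(V+Y\leq z)$. Splitting according to whether $V+Y+Y'$ exceeds $z$, we bound the second term by
\[P(z-Y'<V+Y\leq z)+P(z<V+Y'\leq z-Y)\leq M\,E[Y'_+]+M\,E[Y_-]=\frac{M\xi}3\,,\]
where we conditioned on $Y'$ and on $Y$, respectively. Conditioning on $V$ and using \eqref{tail}, we bound the third term by $\frac12\xi_+E[k(z-V)]\leq\frac12M\xi_+$.
\end{proof}

\section{Applications to geometric sums}\label{apps}
From now on $N$ and $W$ are as in \eqref{defW}, $q:=1-p$ and $U\sim\Exp(1)$.

\subsection{The identically distributed case}

\begin{theorem}[Laplace approximation for i.i.d.\ summands]\label{theo1}
Let $X_1,X_2,\dotsc$ be i.i.d.\ and centered with $\sigma^2:=E[X_1^2]>0$ and $\xi:=E\abs{X_1}^3<\infty$. Then, for every $p\in(0,1)$,
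\[d_\K\Bigl(\calL(W),\Laplace\bigl(0,\tfrac{\sigma}{\sqrt2}\bigr)\Bigr)\leq\frac{3\xi}{4\sigma^3}\sqrt p+2p\,.\]
\end{theorem}

\begin{proof}
By scaling we may assume $\sigma=1$ and compare $S:=\sum_{j=1}^NX_j$ with the law $\Laplace(0,1/\sqrt{2p})$, whose distribution function we call $F$. Let $V:=\sum_{j=1}^{N-1}X_j$. Take a copy $X$ of $X_1$ and $Y$ as in Lemma \ref{taylor}, both independent of $V$. Then $\calL(V+X)=\calL(S)$. Since $N$ is geometric, $\calL(V)$ is the mixture of the unit mass at $0$ and of $\calL(S)$ with weights $p$ and $q$. Hence, for measurable $\psi$ of at most linear growth,
\begin{equation}\label{memory}
E[\psi(V+X)]-E[\psi(V)]=p\bigl(E[\psi(S)]-\psi(0)\bigr)\,.
\end{equation}

We first bound the density of $V+Y$. For $t\geq0$ we have $P(p(N-1)>t)\leq q^{t/p}\leq e^{-t}$, so $E\sqrt{p(N-1)}\leq E\sqrt U=\sqrt\pi/2$. By \eqref{defk}, \eqref{memory} with $\psi=\abs{\,\cdot-x}$ and $E[V^2|N]=N-1$,
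\[E[k(x-V)]=p\bigl(E\abs{S-x}-\abs x\bigr)\leq pE\abs S=\frac pqE\abs V\leq\frac pqE\sqrt{N-1}\leq\frac{\sqrt{\pi p}}{2q}=:M\,.\]

Now fix $z\in\R$ and put $f(x):=F(z-x)$ and $g:=1_{(-\infty,z]}-f$. From $F'(t)=\sqrt{p/2}\,e^{-\sqrt{2p}\abs t}$ we read off that
\[-M\leq f'\leq0\,,\qquad\abs g\leq\tfrac12\,,\qquad f''=-2pg\quad\text{on }\R\setminus\{z\}\,.\]
By \eqref{memory} and by \eqref{equil}, applied conditionally on $V$,
\[p\bigl(E[f(S)]-F(z)\bigr)=\tfrac12E[f''(V+Y)]=-pE[g(V+Y)]\,.\]
Therefore $\Delta:=P(S\leq z)-F(z)$ equals $E[g(S)]-E[g(V+Y)]$. Also, $E[g(S)]\leq p+E[g(V)]$ by \eqref{memory}. Proposition \ref{remove} and the inequality $f(V+Y)-f(V)\leq MY_-$ now give
\begin{align*}
\Delta&\leq p+P(V\leq z)-P(V+Y\leq z)+E\bigl[f(V+Y)-f(V)\bigr]\\
&\leq p+M\Bigl(\frac\xi3+\frac{\xi_+}2+\frac{\xi_-}3\Bigr)\leq p+\frac56M\xi\,.
\end{align*}
Since $\Delta\leq1$, it follows that
\[\Delta\leq p+q\Delta\leq2p+\frac{5\sqrt\pi}{12}\,\xi\sqrt p\leq2p+\frac34\,\xi\sqrt p\,.\]
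Replacing $X_j$ by $-X_j$ and $z$ by $-z$ gives the same bound for $F(z)-P(S<z)$, and hence for $-\Delta$.
\end{proof}

\begin{remark}
Theorem \ref{theo1} implies \eqref{D1} for every constant $C_\K$ for which \eqref{BE} is valid. Indeed, a sum of four independent symmetric signs has an atom of mass $3/8$ at zero, so its distribution function is at distance at least $3/16$ from every continuous one. Thus \eqref{BE} forces $C_\K/2\geq3/16$, that is, $2C_\K\geq3/4$.
\end{remark}

\subsection{The general case}
The next proof does not use Section \ref{setup}. It does use \eqref{BE}, the inequality that defines the constant $C_\K$ in the statement.

\begin{theorem}[Laplace approximation for independent summands]\label{theo2}
Let $X_1,X_2,\dotsc$ be independent and centered, with positive variances and finite third absolute moments. Let $\hat\sigma>0$ be arbitrary and define $\delta_n$ by \eqref{delta}. Then, for every $p\in(0,1)$,
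\[d_\K\Bigl(\calL(W),\Laplace\bigl(0,\tfrac{\hat\sigma}{\sqrt2}\bigr)\Bigr)\leq p+\frac12E[\delta_N]+C_\K E\Bigl[\frac{\hat\xi_N}{\sqrt N\,\hat\sigma_N^3}\Bigr]\,.\]
In particular, \eqref{D2} holds.
\end{theorem}

\begin{proof}
Let $\zeta$ be standard normal and independent of $N$ and $U$, and fix $z\in\R$. The function $\Phi-\frac12$ is odd and is concave on $[0,\infty)$. So, for $0<c\leq1$ and $x\in\R$,
\[\abs{\Phi(x)-\Phi(cx)}\leq(1-c)\bigl|\Phi(x)-\tfrac12\bigr|\leq\tfrac12(1-c^2)\,.\]
For $c=\min(\hat\sigma/\hat\sigma_n,\hat\sigma_n/\hat\sigma)$ we have $1-c^2=\delta_n$. Hence we may replace $\hat\sigma_n$ by $\hat\sigma$ on the left side of \eqref{BE} at the cost $\delta_n/2$. Averaging over $N$ yields
\begin{equation}\label{cond}
\bigl|P(W\leq z)-P(\hat\sigma\sqrt{pN}\,\zeta\leq z)\bigr|\leq\frac12E[\delta_N]+C_\K E\Bigl[\frac{\hat\xi_N}{\sqrt N\,\hat\sigma_N^3}\Bigr]\,.
\end{equation}

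For $t\geq0$ we have $P(pN>t)=q^{\lfloor t/p\rfloor}$ and, by convexity, $e^{-t}\leq qe^{-t/q}+p$. Together with $e^{-p/q}\leq q\leq e^{-p}$ this gives
\[e^{-t}-p\leq e^{-t/q}\leq P(pN>t)\leq e^{-p\lfloor t/p\rfloor}\leq e^{-t}+p\,.\]
Thus the probabilities that $pN$ and $U$ assign to an open or closed half-line differ by at most $p$. Given $\zeta$, the set $\{u>0:\hat\sigma\sqrt u\,\zeta\leq z\}$ is the intersection of $(0,\infty)$ with a half-line. So we may replace $pN$ by $U$ in \eqref{cond} at the cost $p$. Finally, $\hat\sigma\sqrt U\zeta$ has the characteristic function $E[e^{-\hat\sigma^2t^2U/2}]=(1+\hat\sigma^2t^2/2)^{-1}$, which is that of $\Laplace(0,\hat\sigma/\sqrt2)$.
\end{proof}

\begin{thebibliography}{DGS25}

\bibitem[DGS25]{DGS}
F.~Daly, R.~E. Gaunt and H.~L. Sutcliffe.
Stein's method for asymmetric Laplace approximation.
arXiv:2508.07245, 2025.

\bibitem[D\"ob12]{Doe}
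C.~D\"obler.
On rates of convergence and Berry-Esseen bounds for random sums of centered random variables with finite third moments.
arXiv:1212.5401, 2012.

\bibitem[Fel71]{Fel}
W.~Feller.
\textit{An Introduction to Probability Theory and Its Applications, Vol.~II}.
Second edition, Wiley, New York, 1971.

\bibitem[Gau19]{Gau}
R.~E. Gaunt.
New error bounds for Laplace approximation via Stein's method.
arXiv:1911.03574, 2019.

\bibitem[Kal97]{Kal}
V.~Kalashnikov.
\textit{Geometric Sums: Bounds for Rare Events with Applications}.
Kluwer, Dordrecht, 1997.

\bibitem[KS12]{KS}
V.~Korolev and I.~Shevtsova.
An improvement of the Berry-Esseen inequality with applications to Poisson and mixed Poisson random sums.
\textit{Scand. Actuar. J.}, 2012. arXiv:0912.2795.

\bibitem[PR11]{PR}
E.~A. Pek\"oz and A.~R\"ollin.
New rates for exponential approximation and the theorems of R\'enyi and Yaglom.
\textit{Ann. Probab.}, 39:587--608, 2011.

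\bibitem[PR14]{PiRen}
J.~Pike and H.~Ren.
Stein's method and the Laplace distribution.
\textit{ALEA Lat. Am. J. Probab. Math. Stat.}, 11(2):571--587, 2014.

\bibitem[Sle21]{Sle}
N.~A. Slepov.
Convergence rate of random geometric sum distributions to the Laplace law.
\textit{Theory Probab. Appl.}, 66:121--141, 2021.

\end{thebibliography}

\end{document}
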